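# Frequency-constrained attitude control of a fixed spacecraft is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article establishes a computational lower bound for discrete-time minimum-energy attitude control with forbidden control frequencies. We fix a rigid spacecraft with three distinct principal moments of inertia and an actuator on each principal axis, together with its sampling time and its torque and momentum bounds. The input consists only of the horizon $N$, the boundary states, and the forbidden frequencies of each actuator. We prove that approximating the optimal energy within a factor of $2^N$ is NP-hard. For each $\epsilon>0$, a gap of a fixed power of $N$ persists when at most $N^\epsilon$ frequencies are forbidden and the constraints are relaxed by $N^{-3}$. If the torque bound is also an input, then feasibility is NP-hard. The hard manoeuvres begin and end in a slow spin, and their forbidden sets differ between actuators. With a bounded number of forbidden frequencies, by contrast, the problem can be solved to inverse-polynomial tolerance in polynomial time.

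## I. Introduction

A torque command that contains a natural frequency of a solar panel can set the panel vibrating, and so designers wish to exclude selected frequencies when a manoeuvre is planned. In discrete time this requirement looks harmless. It sets certain coefficients of the discrete Fourier transform (DFT) of the control to zero, and these are linear equations.

Paruchuri and Chatterjee [1] incorporated such equations into the discrete-time Pontryagin maximum principle (PMP). Kotpalliwar, Paruchuri, Phogat, Chatterjee and Banavar [2] extended this to matrix Lie groups, building on [3], and a nonsmooth version followed in [4]. The main contribution claimed in [2] is that the resulting boundary value problems yield *tractable* solutions under simultaneous state, action and frequency constraints. The illustration given there is a minimum-energy spacecraft manoeuvre on $\mathrm{SO}(3)$. We show that, unless P = NP, this claim cannot be strengthened to a polynomial-time guarantee, even for the very spacecraft of [2].

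Hardness results in control usually encode a combinatorial problem in the plant or in its surroundings; see the survey [5]. The results on controllability in [6], [7] use systems of growing dimension, those on quantum control in [8] build a system for each instance, and those on motion planning in [9] use growing collections of obstacles. Restrictions on quantum control pulses have been observed numerically to create traps for gradient methods [10], but this does not rule out other algorithms. In our setting the plant is fixed, time-invariant, fully actuated and six-dimensional. The cost is a sum of squares and the pointwise constraints are boxes. We know of no published hardness result for this setting.

Our construction stores a graph in the forbidden frequencies. A rapidly oscillating transverse torque has two effects on a spinning body. It retards the spin by an amount quadratic in the oscillation, and it tilts the spin axis by an amount cubic in the oscillation. The cubic form is determined by the additive relations among the allowed frequencies. Prescribing the final attitude thus prescribes both the norm of a vector and the value of a cubic form at that vector, and a small control exists only if the graph has a large clique.

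Several ingredients are borrowed. The link between cliques and cubic forms on a sphere is due to Motzkin and Straus [11] and Nesterov [12]; see also [13]. Resonances among sinusoids are a classical means of generating Lie bracket motions [14], [15], and sign-definite quadratic drifts are known obstructions to local controllability [16]. Plaisted [17] encoded hard problems in the exponents of sparse polynomials, although his exponents are exponentially large and ours must be smaller than the horizon. Our contribution is to realize the clique form inside the discrete rigid body equations, with exact terminal conditions, and to amplify its inverse-polynomial gap to an exponential gap in energy.

Section II describes the problem, §III states the results, and §IV contains the proofs. In §V we specialize to the spacecraft of [2].

## II. Problem setup

For $x\in\mathbb R^3$, let $x^\times$ be the matrix of $y\mapsto x\times y$. The attitude $R_t\in \mathrm{SO}(3)$ and the body momentum $\Pi_t\in\mathbb R^3$ evolve under the torque $u_t\in\mathbb R^3$ according to

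$$
R_{t+1}=R_tF_t,\qquad \Pi_{t+1}=F_t^\top\Pi_t+hu_t,\qquad (h\Pi_t)^\times=F_tJ_d-J_dF_t^\top, \tag{1}
$$

where $J_d=\frac12\operatorname{tr}(J)I-J$. A *vehicle* consists of the following positive rational data:

- an inertia matrix $J=\operatorname{diag}(J_1,J_2,J_3)$ with distinct entries, the axes being labelled so that $J_1<J_3<J_2$;
- bounds $u_{\rm bnd}$ and $\Pi_{\rm bnd}$;
- a sampling time $h$ with $4h(\Pi_{\rm bnd}+1)\le J_1$.

As usual, $F_t$ is the solution near the identity. To make this precise, put $\operatorname{cay}(f)=I+2(f^\times+(f^\times)^2)/(1+f^\top f)$. For $F=\operatorname{cay}(f)$, the equation $g^\times=FJ_d-J_dF^\top$ becomes (cf. [18])

$$
f=\tfrac12J^{-1}\big(g+g\times f+(g^\top f)f\big).
$$

If $|g|\le J_1/2$, the right side is a contraction of the closed unit ball. Its fixed point defines an analytic map $F=\mathsf F(g)=I+(J^{-1}g)^\times+O(|g|^2)$, computable in time polynomial in the number of digits required. We take $F_t=\mathsf F(h\Pi_t)$.

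*Frequency constraints.* Frequencies are indexed by the integers $k\in(-N/2,N/2]$, and

$$\widehat u^{(i)}_k=N^{-1/2}\sum_{t=0}^{N-1}u^{(i)}_te^{-2\pi \mathrm ikt/N}.$$

Let $B_i$ be the set of frequencies forbidden to actuator $i$, and let $\ell=|B_1|+|B_2|+|B_3|$. The problem of [2, §V], with general forbidden sets, is

$$
\begin{aligned}
&\text{minimize} && \mathcal J(u)=\tfrac12\sum_{t=0}^{N-1}|u_t|^2\\
&\text{subject to} && \begin{cases}
\text{dynamics (1)},\\
|u_t|_\infty\le u_{\rm bnd},\quad |\Pi_t|_\infty\le\Pi_{\rm bnd}\quad\text{for all }t,\\
(R_0,\Pi_0)=(I,\Pi_{\rm in}),\quad (R_N,\Pi_N)=(R_{\rm f},\Pi_{\rm f}),\\
\widehat u^{(i)}_k=0\quad\text{for }k\in B_i,\ i=1,2,3.
\end{cases}
\end{aligned}\tag{2}
$$

An *instance* consists of $N$ in unary, the sets $B_i$, and rational boundary data. Its optimal value is $\mathcal J^*$, with $\mathcal J^*=\infty$ if it is infeasible. For $0<\tau\le1$, a control is *$\tau$-feasible* if it and its trajectory under (1) from $(I,\Pi_{\rm in})$ violate each remaining constraint by at most $\tau$.

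## III. Main result

**Theorem 1.** *Fix a vehicle and an integer $q\ge1$. Given an instance of (2) and a rational $E>0$, consider the alternatives*

- *(Y) $\mathcal J^*\le E$;*
- *(N) every $\tau$-feasible control has cost greater than $\Gamma E$.*

*Then the following hold:*

*(i) Distinguishing (Y) from (N) is NP-hard for $\Gamma=2^N$ and $\tau=2^{-5N}$.*

*(ii) Distinguishing (Y) from (N) is NP-hard for $\Gamma=N^{1/(9q)}$ and $\tau=N^{-3}$, even when $\ell\le N^{1/q}$ and $E\ge N^{-4}$.*

*(iii) If $u_{\rm bnd}$ is made part of the input, then it is NP-hard to distinguish feasible instances from those with no $N^{-3}$-feasible control, even when $\ell\le N^{1/q}$.*

A routine dynamic programming argument shows that the frequency constraints are responsible for the hardness in (ii).

**Proposition 2.** *Fix a vehicle. There is an algorithm that, given a feasible instance and a rational $\tau\in(0,1/2]$, returns a $\tau$-feasible control of cost at most $\mathcal J^*+\tau$. Its running time is $(N/\tau)^{O(\ell+1)}$ times a polynomial in the input length.*

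**Remark 1.** A proposed control can be checked, up to a factor of two in the tolerance, by simulating (1) with $O(N+\log(1/\tau))$ digits. Theorem 1 therefore also applies to algorithms that are only required to return a good control on feasible instances. Taking $\tau=N^{-5}$ in Proposition 2, we see that the problem in (ii) is solvable in polynomial time for bounded $\ell$, and that the exponent $O(\ell+1)$ cannot be replaced by a constant unless P = NP.

**Remark 2.** A solution of the constrained boundary value problem of the PMP includes a feasible control. By (iii), unless P = NP, no shooting method finds one in polynomial time for all torque bounds and all feasible instances. Sufficient conditions face a similar limit. By (i), unless NP = coNP, no sound system of polynomially checkable certificates proves $\mathcal J^*>E$ on all instances with $\mathcal J^*>2^NE$.

## IV. Proof of the main result

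We reduce from the NP-complete problem [19] of deciding whether a graph $G$ on $\{1,\dots,n\}$ has a clique of size $p$, where $3\le p\le n$. There are four steps.

- (S-i) The graph is encoded in a set of frequencies.
- (S-ii) The dynamics are rescaled about one revolution of a steady spin.
- (S-iii) The endpoint map is expanded to third order, uniformly in $N$.
- (S-iv) Boundary states are chosen that can be joined cheaply if and only if $G$ has a $p$-clique.

In these steps the constants in $O(\cdot)$ depend only on $J$ and $h$. By adding isolated vertices, we assume that $n$ exceeds a constant depending on the vehicle. Throughout,

$$H=n^{10},\qquad N\ge H^{30}.$$

### (S-i): From a graph to a set of frequencies

Let $\gamma_j=j+2nj^2$ for $1\le j\le n$. The sum $\gamma_j+\gamma_l$ determines $j+l$ by reduction modulo $2n$. It then determines $j^2+l^2$, and hence the unordered pair $j,l$. Define

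$$
\alpha_j=H+3\gamma_j\ \text{ for each vertex } j,\qquad \beta_{jl}=\alpha_j+\alpha_l+1\ \text{ for each edge } jl.
$$

Let $\Lambda$ be the set of these distinct integers. Each $\alpha_j$ is within $19n^3$ of $H$, and each $\beta_{jl}$ is within $19n^3$ of $2H$.

Let $X$ be the space of real trigonometric polynomials $x(s)=\sum_{k\in\pm\Lambda}x_ke^{\mathrm iks}$, with $\|x\|^2=\sum|x_k|^2$. By the Cauchy–Schwarz inequality,

$$\sup|x|\le\sum|x_k|\le2n\|x\|. \tag{3}$$

Define

$$
A(x)=(x(0),x'(0)),\qquad T(x)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm is}x(s)^3\,ds .
$$

By (3), $T$ has Lipschitz constant $O(n)$ on $\{\|x\|\le2\}$. For $\xi\in\mathbb R^2$, put $d_\xi(s)=\xi_1\cos\alpha_1s+\xi_2\alpha_1^{-1}\sin\alpha_1s$. Then $d_\xi\in X$, $A(d_\xi)=\xi$ and $\|d_\xi\|\le|\xi|$.

Finally, put $M_p=\sqrt{(1-1/p)/3}$ and $\mu=(M_p+M_{p-1})/2$. Since $M_p^2-M_{p-1}^2\ge1/(3n^2)$, we have

$$M_p-\mu=\mu-M_{p-1}\ge 1/(8n^2). \tag{4}$$

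**Lemma 3.** *(a) If $G$ has no $p$-clique, then $|T(x)|\le M_{p-1}\|x\|^3$ on $X$.*

*(b) If $G$ has a $p$-clique, then there is a continuous family $x^{\rho,\zeta}\in X$, defined for $\rho\in\mathbb R$ and $\zeta\in\mathbb C$ with $|\rho-1|\le n^{-3}$ and $|\zeta-\mu|\le n^{-3}$, such that*

$$A(x^{\rho,\zeta})=0,\qquad \|x^{\rho,\zeta}\|^2=\rho+O(n^{-5}),\qquad T(x^{\rho,\zeta})=\zeta+O(n^{-5}).$$

*Proof.* Suppose that three elements of $\pm\Lambda$ sum to $-1$. Their nearest multiples of $H$ must cancel, so the sum has the form $\pm(\alpha_{j'}+\alpha_{l'}-\beta_{jl})$. The expression in parentheses equals $3(\gamma_{j'}+\gamma_{l'}-\gamma_j-\gamma_l)-1$. Reduction modulo 3 forces the plus sign, and then $\{j',l'\}=\{j,l\}$. Therefore

$$T(x)=6\sum_{\text{edges } jl}x_{\alpha_j}x_{\alpha_l}\overline{x_{\beta_{jl}}}. \tag{5}$$

(a) The Motzkin–Straus theorem [11] states that, in a graph with no $p$-clique, all nonnegative weights $y_j$ satisfy

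$$\sum_{\text{edges }jl}y_jy_l\le\frac12\Big(1-\frac1{p-1}\Big)\Big(\sum_jy_j\Big)^2.$$

Let $\|x\|=1$ and $\lambda=2\sum_j|x_{\alpha_j}|^2$, so that $\sum|x_{\beta_{jl}}|^2=(1-\lambda)/2$. Applying the Cauchy–Schwarz inequality to (5) and taking $y_j=|x_{\alpha_j}|^2$ gives

$$|T(x)|\le\tfrac32\lambda\sqrt{1-\lambda}\,\sqrt{1-1/(p-1)} .$$

The right side is largest at $\lambda=2/3$, where it equals $M_{p-1}$.

(b) Assign the $p$-th roots of unity $z_j$ bijectively to the vertices of a $p$-clique. On the vertices and edges of this clique set

$$
x_{\alpha_j}=\sqrt{\frac{\rho\lambda}{2p}}\;z_j,\qquad x_{\beta_{jl}}=\sqrt{\frac{\rho(1-\lambda)}{p(p-1)}}\;z_jz_l\,\frac{\bar\zeta}{|\zeta|},
$$

and let the other coefficients indexed by $\Lambda$ vanish. Then $\|x\|^2=\rho$, and (5) gives

$$T(x)=\tfrac32\rho^{3/2}\lambda\sqrt{1-\lambda}\sqrt{1-1/p}\;\zeta/|\zeta|.$$

By (4), $0<|\zeta|<\rho^{3/2}M_p$. Hence there is a unique $\lambda\in(0,2/3)$ for which $T(x)=\zeta$, and it depends continuously on $(\rho,\zeta)$.

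Since $p\ge3$, we have $\sum_j z_j=\sum_{j<l}z_jz_l=0$. Thus $x(0)=0$. For the same reason, in $x'(0)=-2\sum_{k\in\Lambda}k\operatorname{Im}x_k$ we may subtract $H$ from each vertex frequency and $2H$ from each edge frequency. By (3), $x'(0)=O(n^4)$, and so $\|d_{A(x)}\|=O(n^{-6})$. The family $x^{\rho,\zeta}=x-d_{A(x)}$ has the required properties. ∎

### (S-ii): Rescaling about a steady spin

Put $\varepsilon=2\pi/N$, $m_t=h\Pi_t/\varepsilon$ and $v_t=h^2u_t/\varepsilon^2$. Then (1) becomes

$$R_{t+1}=R_t\mathsf F(\varepsilon m_t),\qquad m_{t+1}=\mathsf F(\varepsilon m_t)^\top m_t+\varepsilon v_t. \tag{6}$$

With $\|v\|^2=N^{-1}\sum_t|v_t|^2$, the cost is

$$\mathcal J(u)=8\pi^4h^{-4}N^{-3}\|v\|^2. \tag{7}$$

In terms of $z=(R,m)$, equation (6) reads $z_{t+1}=z_t+\varepsilon g_\varepsilon(z_t)+\varepsilon(0,v_t)$. On any fixed bounded set of complex states, and for small $\varepsilon$, the maps $g_\varepsilon$ are holomorphic, uniformly Lipschitz, and within $O(\varepsilon)$ of the drift of

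$$R'=R\,\omega^\times,\qquad m'=m\times\omega+v,\qquad\omega=J^{-1}m,\qquad 0\le s\le2\pi. \tag{8}$$

Let $\bar m=J_3\sin\varepsilon/\varepsilon$. Then $\mathsf F(\varepsilon\bar me_3)$ is the rotation by $\varepsilon$ about $e_3$. The solution of (6) from $(I,\bar me_3)$ with $v=0$ therefore returns to its initial state at time $N$. We call it the *steady spin*.

Define $\|v\|_*=\max_{t\le N}\big|\varepsilon\sum_{j<t}v_j\big|$, and note that $\|v\|_*\le2\pi\|v\|$.

**Lemma 4.** *There is a constant $c_0>0$ with the following property. If two solutions $z,\tilde z$ of (6) with initial attitude $I$ each satisfy $|m_0-\bar me_3|+\|v\|_*\le c_0$, then*

$$\max_t|z_t-\tilde z_t|=O\big(|m_0-\tilde m_0|+\|v-\tilde v\|_*\big).$$

*Proof.* We have $z_t=z_0+\varepsilon\sum_{j<t}g_\varepsilon(z_j)+(0,\varepsilon\sum_{j<t}v_j)$. Since $N\varepsilon=2\pi$, the discrete Gronwall inequality gives the estimate as long as both solutions stay within distance 1 of the steady spin. Comparing each of them with the steady spin shows, by induction on $t$, that they do so when $c_0$ is small. ∎

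We shall need the constants

$$
a=\frac{J_2-J_3}{J_1},\qquad b=\frac{J_3-J_1}{J_2},\qquad c=\frac{J_1-J_2}{J_3},\qquad \nu=\sqrt{ab},
$$

$$
\eta=1-b,\qquad r=\frac12-b-\frac{bc}2,\qquad\kappa=\frac{4r}3-\frac{\eta^2}2 .
$$

Here $a,b>0$, and

$$r-\frac{\eta^2}2=-\frac{b(b+c)}2=\frac{b\,(J_2-J_3)(J_2+J_3-J_1)}{2J_2J_3}>0.$$

Consequently $r>0$ and $\kappa>0$.

The matrix $Q=\begin{pmatrix}0&1\\ \nu^2&0\end{pmatrix}$ has the nonzero real eigenvalues $\pm\nu$, so $I-e^{2\pi Q}$ is invertible. Define a polynomial map $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ of the state, with values in $\mathbb R^2\times\mathbb R\times\mathbb C$, by

$$
\Phi_1=(I-e^{2\pi Q})^{-1}\begin{pmatrix}m^{(2)}/(bJ_2)\\ m^{(1)}/J_1\end{pmatrix},\qquad
\Phi_2=-\frac{R_{21}}{2\pi r},\qquad
\Phi_3=\frac{(Rm)^{(1)}+\mathrm i(Rm)^{(2)}}{2\pi J_1\kappa}.
$$

These are five real coordinates on a six-dimensional state space. A conservation law accounts for the sixth.

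**Lemma 5.** *Consider a real solution of (6) with $m_0=m^*e_3$ and with every $v_t$ parallel to $e_1$. Suppose that $z_N$ and $(R_{\rm f},m^*e_3)$ lie in a sufficiently small fixed neighbourhood of $(I,J_3e_3)$ in $\mathrm{SO}(3)\times\mathbb R^3$. If they have the same image under $\Phi$, then they are equal.*

*Proof.* We use the factorization of Moser and Veselov [20]. For $F=\mathsf F(g)$ and any scalar $\lambda$,

$$
\begin{aligned}
(F-\lambda J_d)(F^\top+\lambda J_d)&=I-\lambda^2J_d^2+\lambda g^\times,\\
(F^\top+\lambda J_d)(F-\lambda J_d)&=I-\lambda^2J_d^2+\lambda(F^\top g)^\times .
\end{aligned}
$$

The two determinants agree, and $\det(\Delta+\lambda g^\times)=\det\Delta+\lambda^2g^\top\Delta g$ for diagonal $\Delta$. Thus $m\mapsto\mathsf F(\varepsilon m)^\top m$ preserves both $|m|^2$ and $m^\top J_d^2m$. It therefore preserves

$$m^\top J_d^2m-(J_d)_{11}^2|m|^2=J_3(J_1-J_2)(m^{(2)})^2+J_2(J_1-J_3)(m^{(3)})^2 .$$

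Adding a multiple of $e_1$ to $m$ does not change this expression, so it is constant along the solution.

Equality of $\Phi_1$ gives $m_N^{(1)}=m_N^{(2)}=0$, and the conservation law then gives $m_N=m^*e_3$. Equality of $\Phi_2$ and $\Phi_3$ now shows that $R_N$ and $R_{\rm f}$ agree in the entries $21$, $13$ and $23$. These entries are local coordinates on $\mathrm{SO}(3)$ at $I$. ∎

### (S-iii): The endpoint map to third order

For $x\in X$, put

$$w=x''-\nu^2x,\qquad v^x(s)=J_1w(s)e_1 .$$

Let $Y(x)$ be the value of $\Phi$ at the end of the solution of (6) that starts at $(I,\bar me_3)$ with $v_t=v^x(\varepsilon t)$. Let $Y^\infty(x)$ be the corresponding value for (8), starting at $(I,J_3e_3)$. Both maps are analytic near $0$ and vanish at $0$.

**Orders of vanishing.** Let $D=\operatorname{diag}(-1,-1,1)$. The substitution $(R,m,v)\mapsto(DRD,Dm,Dv)$ preserves both systems and their initial states, and it sends $v^x$ to $v^{-x}$. Hence the first and third components of $Y$ and $Y^\infty$ are odd, and the second is even.

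Moreover, (6) gives

$$R_{t+1}m_{t+1}=R_tm_t+\varepsilon R_{t+1}v_t .$$

The linear term of $Y_3$ is therefore a multiple of $\sum_te^{\mathrm i\varepsilon(t+1)}w(\varepsilon t)$. This sum is zero because no element of $\pm\Lambda$ is congruent to $-1$ modulo $N$. The identity $(Rm)'=Rv$ gives the same conclusion for $Y^\infty_3$.

It follows that $Y_j$ and $Y_j^\infty$ have no Taylor terms of degree less than $j$, for $j=1,2,3$. Let $P_j$ be the term of degree $j$ in $Y_j^\infty$.

**Lemma 6.** *We have $P_1=A$. If $A(x)=0$ and $\|x\|=1$, then*

$$P_2(x)=1+O(n^{-7}),\qquad P_3(x)=T(x)+O(n^{-7}).$$

*Proof.* Euler's equations are

$$\omega_1'=a\omega_2\omega_3+w,\qquad\omega_2'=b\omega_3\omega_1,\qquad\omega_3'=c\omega_1\omega_2,\qquad\omega(0)=e_3.$$

Let $y$ solve $y''=\nu^2y+w$ with $y(0)=y'(0)=0$. To first order, $\omega_1=y'$ and $\omega_2=by$. To second order, $\omega_3=1+bcy^2/2$.

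The difference $y-x$ solves the homogeneous equation with initial data $-A(x)$, and $x$ is $2\pi$-periodic. Hence $(y,y')(2\pi)=(I-e^{2\pi Q})A(x)$, which proves $P_1=A$.

Now assume $A(x)=0$ and $\|x\|=1$, so that $y=x$. Write $R=e^{\psi e_3^\times}e^{\theta e_2^\times}e^{\phi e_1^\times}$. The kinematic equations are

$$
\begin{aligned}
\phi'&=\omega_1+(\omega_2\sin\phi+\omega_3\cos\phi)\tan\theta,\\
\theta'&=\omega_2\cos\phi-\omega_3\sin\phi,\\
\psi'&=(\omega_2\sin\phi+\omega_3\cos\phi)/\cos\theta .
\end{aligned}
$$

To first order, $\phi=x+\sigma$ and $\theta=\sigma'$, where

$$\sigma''+\sigma=-\eta x,\qquad\sigma(0)=\sigma'(0)=0.$$

To second order, $\psi=s+\chi$, where $\chi(0)=0$ and

$$
\chi'=bx(x+\sigma)+\frac{bc}2x^2-\frac{(x+\sigma)^2}2+\frac{\sigma'^2}2
=-rx^2-\eta x\sigma+\frac{\sigma'^2-\sigma^2}2. \tag{9}
$$

Put $S=\sigma'-\mathrm i\sigma$ and $Z(s)=\int_0^se^{\mathrm i\tilde s}x(\tilde s)\,d\tilde s$. Then $(e^{\mathrm is}S)'=-\eta e^{\mathrm is}x$, so $S=-\eta e^{-\mathrm is}Z$. Termwise integration and (3) give $Z(2\pi)=0$ and the uniform bounds

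$$x,\ S'=O(n),\qquad Z,\ S,\ \sigma,\ \sigma'=O(n/H). \tag{10}$$

Since $R_{21}=\sin\psi\cos\theta$, equations (9) and (10) yield

$$P_2(x)=-\frac{\chi(2\pi)}{2\pi r}=1+O(n^2/H).$$

For the cubic term, note that $(Re_1)^{(1)}+\mathrm i(Re_1)^{(2)}=e^{\mathrm i\psi}\cos\theta$. To second order this equals $e^{\mathrm is}(1+W)$, where $W=\mathrm i\chi-\sigma'^2/2$. By (9),

$$W'=-\mathrm irx^2+\eta xS+\tfrac{\mathrm i}2S^2 .$$

All integrals below are over $[0,2\pi]$. The functions $x$, $x'$ and $Z$ vanish at both ends, so integration by parts produces no boundary terms. From $(Rm)'=Rv$ we obtain

$$
\begin{aligned}
2\pi\kappa P_3(x)&=\int e^{\mathrm is}W(x''-\nu^2x)\\
&=\mathrm i\int e^{\mathrm is}xW'-\int e^{\mathrm is}x'W'+(1+\nu^2)\int ZW' .
\end{aligned}
$$

By (10), the first term is $r\int e^{\mathrm is}x^3+O(n^3/H)$, and the last is $O(n^3/H)$. The middle term, with its sign, is the sum of

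$$
\begin{aligned}
\mathrm ir\int e^{\mathrm is}x^2x'&=\frac r3\int e^{\mathrm is}x^3,\\
-\eta\int e^{\mathrm is}S\,xx'&=-\frac{\eta^2}2\int e^{\mathrm is}x^3,\\
-\frac{\mathrm i}2\int e^{\mathrm is}S^2x'&=\frac{\mathrm i}2\int x\,(e^{\mathrm is}S^2)'=O(n^3/H).
\end{aligned}
$$

The total coefficient of $\int e^{\mathrm is}x^3$ is $4r/3-\eta^2/2=\kappa$, and $n^3/H=n^{-7}$. ∎

We next transfer this expansion to discrete time. The exact orders of vanishing allow us to do so even when $\|x\|$ is far smaller than the discretization error.

**Lemma 7.** *Let $x\in X$ with $\|x\|\le H^{-30}$. Then*

$$Y_1(x)=A(x)+O(H^{-14}\|x\|),\qquad Y_2(x)=O(H^8\|x\|^2). \tag{11}$$

*If in addition $|A(x)|\le2H^{-13}\|x\|$, then*

$$Y_2(x)=\|x\|^2+O(n^{-7}\|x\|^2),\qquad Y_3(x)=T(x)+O(n^{-7}\|x\|^3). \tag{12}$$

*Proof.* Complexify $X$, regarding $\Phi_3$ as a pair of real polynomials. On the complex ball $\|x\|\le H^{-4}$, inequality (3) shows that $v^x$ and its derivative are $O(n/H)$. By Gronwall's inequality, the solutions of (6) and (8) stay in a fixed bounded set. Thus $Y$ and $Y^\infty$ are holomorphic and $O(1)$ on this ball.

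The sampled solution of (8) satisfies (6) with an error of $O(\varepsilon^2)$ per step, and the initial states differ by $O(\varepsilon^2)$. Another application of Gronwall's inequality gives $Y-Y^\infty=O(1/N)$ on the ball.

Apply Cauchy's estimates and the Schwarz lemma on complex lines through $0$. In view of the orders of vanishing, we obtain

$$
\begin{aligned}
P_j(x)&=O\big((H^4\|x\|)^j\big),\\
Y_j^\infty(x)-P_j(x)&=O\big((H^4\|x\|)^{j+1}\big),\\
Y_j(x)-Y^\infty_j(x)&=O\big(N^{-1}(H^4\|x\|)^j\big).
\end{aligned}
$$

For $\|x\|\le H^{-30}$ and $N\ge H^{30}$, it follows that $Y_j(x)=P_j(x)+O(H^{-14}\|x\|^j)$ for $j=1,2,3$. This proves (11).

For (12), let $x^\circ=x-d_{A(x)}$. Then $A(x^\circ)=0$ and $\|x-x^\circ\|\le2H^{-13}\|x\|$. Cauchy's estimate bounds the derivative of $P_j$ on the ball of radius $2\|x\|$ by $O(H^{12}\|x\|^{j-1})$. Hence $P_j(x)-P_j(x^\circ)=O(H^{-1}\|x\|^j)$. The same bound holds for the changes in $\|\cdot\|^2$ and $T$, with $j=2$ and $j=3$ respectively. Now apply Lemma 6 to $x^\circ$, using homogeneity. ∎

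### (S-iv): The reduction

Let $\delta$ and $\tau$ be positive rationals with

$$\delta\le H^{-100},\qquad\tau\le\delta^4N^{-2}. \tag{13}$$

Put $K=\delta^{-8}$ and $E=H^5\delta^2N^{-3}$. Among the frequencies $k\in(-N/2,N/2]$, forbid

$$B_2=B_3=\{k:|k|\le K\},\qquad B_1=B_2\setminus(\pm\Lambda).$$

Choose $\Pi_{\rm in}=\Pi_{\rm f}$ to be a rational multiple of $e_3$ whose rescaled value $m^*e_3$ satisfies $|m^*-\bar m|\le\delta^4$. Let $R_{\rm f}=\operatorname{cay}(f)$, where $f$ is a rational vector within $\delta^4$ of

$$\big(0,\ \pi J_1\kappa\mu\delta^3/\bar m,\ -\pi r\delta^2\big).$$

Then $R_{\rm f}=I+2f^\times+O(\delta^4)$ is a rational rotation matrix. The target $z_{\rm f}=(R_{\rm f},m^*e_3)$ satisfies

$$\Phi(z_{\rm f})=(0,\delta^2,\mu\delta^3)+O(\delta^4). \tag{14}$$

The instance can be computed in time polynomial in $N$ and the bit length of $\delta$.

**If $G$ has a $p$-clique, then $\mathcal J^*\le E$.** Consider the compact convex set

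$$\mathcal C=\{(\xi,\rho,\zeta):|\xi|\le H^{-13},\ |\rho-1|\le n^{-3},\ |\zeta-\mu|\le n^{-3}\}\subset\mathbb R^2\times\mathbb R\times\mathbb C.$$

For a point of $\mathcal C$, let $x=\delta(x^{\rho,\zeta}+d_\xi)$. Then $\delta/2\le\|x\|\le2\delta$ and $A(x)=\delta\xi$, so both parts of Lemma 7 apply.

Run (6) from $(I,m^*e_3)$ with $v_t=v^x(\varepsilon t)$. By Lemma 4, $\Phi(z_N)=Y(x)+O(\delta^4)$. Define a continuous map $\Psi$ on $\mathcal C$ by

$$\Psi_j=\delta^{-j}\big(\Phi_j(z_N)-\Phi_j(z_{\rm f})\big),\qquad j=1,2,3.$$

Lemma 3(b), Lemma 7 and (14) give

$$\Psi(\xi,\rho,\zeta)=(\xi,\rho-1,\zeta-\mu)+\big(O(H^{-14}),O(n^{-5}),O(n^{-5})\big).$$

Thus $\mathrm{id}-\Psi$ maps $\mathcal C$ into itself. By Brouwer's fixed point theorem, $\Psi$ has a zero. At this zero, Lemmas 4 and 5 show that $z_N=z_{\rm f}$ exactly.

The corresponding control uses only actuator 1 and only the frequencies $\pm\Lambda$. In the original units, $|u_t|=O(nH^2\delta N^{-2})$ and $|\Pi_t|=O(1/N)$, so the pointwise bounds hold. Since $\|v\|=O(H^2\delta)$, equation (7) bounds the cost by $O(H^4\delta^2N^{-3})$, which is at most $E$.

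**If $G$ has no $p$-clique, then every $\tau$-feasible control costs more than $E/\delta$.** Suppose that a $\tau$-feasible control has cost at most $E/\delta$. By (7) and (13), $\|v\|^2=O(H^5\delta)=O(H^{-95})$. Split its Fourier series orthogonally as

$$v=v^\Lambda+v^{\rm high}+v^{\rm forb}.$$

Here $v^\Lambda$ contains the frequencies $\pm\Lambda$ of actuator 1, $v^{\rm high}$ contains the frequencies $|k|>K$ of all actuators, and $v^{\rm forb}$ contains the forbidden frequencies.

The map $x\mapsto x''-\nu^2x$ is invertible on $X$, with inverse of norm at most 1. Hence $v^\Lambda_t=v^x(\varepsilon t)$ for some $x\in X$ with $\|x\|=O(\|v\|)$. In particular, $\|x\|\le H^{-30}$.

Each forbidden DFT coefficient of $u$ has modulus at most $\tau$. Parseval's identity therefore gives $\|v^{\rm forb}\|_*=O(N^2\tau)=O(\delta^4)$. For $0<|k|\le N/2$,

$$\Big|\varepsilon\sum_{j<t}e^{\mathrm ik\varepsilon j}\Big|\le\frac{\varepsilon}{|\sin(k\varepsilon/2)|}\le\frac\pi{|k|}.$$

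By the Cauchy–Schwarz inequality, $\|v^{\rm high}\|_*=O(K^{-1/2}\|v\|)=O(\delta^4)$.

The terminal error in the rescaled variables is $O(N\tau)=O(\delta^4)$. Lemma 4 and (14) now give

$$Y(x)=(0,\delta^2,\mu\delta^3)+O(\delta^4). \tag{15}$$

The second component of (15), together with (11), shows that $\delta=O(H^4\|x\|)$. The first component then gives

$$|A(x)|=O(H^{-14}\|x\|+\delta^4)=O(H^{-14}\|x\|).$$

Hence (12) applies, and its first part gives $\|x\|=\delta(1+O(n^{-7}))$. Its second part, with (15) and Lemma 3(a), gives

$$\mu\le M_{p-1}+O(n^{-7}).$$

This contradicts (4).

**Choice of parameters.** For (i), take $N=H^{30}$, $\delta=2^{-N}$ and $\tau=\delta^5$. Then (13) holds and $1/\delta=2^N$.

For (ii), take $\delta=H^{-100}$, $N=\delta^{-9q}$ and $\tau=N^{-3}$. Then (13) holds, and

$$1/\delta=N^{1/(9q)},\qquad\ell\le3(2K+1)\le N^{1/q},\qquad E\ge N^{-4}.$$

In both cases the reduction takes time polynomial in $n$.

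For (iii), use the instance from (ii) with $u_{\rm bnd}=H^3\delta N^{-2}$. The control constructed from a $p$-clique respects this bound. On the other hand, $\tau\le u_{\rm bnd}$, so every $\tau$-feasible control has cost at most $6Nu_{\rm bnd}^2=6HE\le E/\delta$. No such control exists if $G$ has no $p$-clique. This completes the proof of Theorem 1. ∎

### Proof of Proposition 2

Here the constants may depend on all the vehicle data. Take a rational $\gamma$-net of the momentum box that has $O(\gamma^{-3})$ points and contains $\Pi_{\rm in}$ and $\Pi_{\rm f}$. Every sequence $(\Pi_t)$ in the net is generated by the control

$$u_t=h^{-1}\big(\Pi_{t+1}-\mathsf F(h\Pi_t)^\top\Pi_t\big),$$

which is a Lipschitz function of $(\Pi_t,\Pi_{t+1})$.

Along such a sequence, track the attitude and the $\ell$ partial sums of the forbidden DFT coefficients. These sums form the auxiliary state of [2]. Evaluate all quantities to accuracy $\gamma$, and round the tracked ones to a grid of mesh $\gamma$ after each step. Their updates are multiplications by rotation matrices and translations, both of which are isometries. The accumulated error is therefore $O(N\gamma)$ in each coordinate, and there are $(N/\gamma)^{O(\ell+1)}$ rounded states.

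Let $C$ be a large constant. Discard the steps that exceed the torque bound by more than $C\gamma$. Accept the paths from $\Pi_{\rm in}$ to $\Pi_{\rm f}$ whose final attitude and frequency residuals are at most $CN\gamma$. Dynamic programming finds the accepted path of least computed cost.

Rounding an optimal momentum sequence to the net changes each $u_t$ and $F_t$ by $O(\gamma)$. It thus produces an accepted path of cost at most $\mathcal J^*+O(N\gamma)$. Conversely, every accepted path gives an $O(N\gamma)$-feasible control. Choose $\gamma$ to be a small constant multiple of $\tau/N$. Errors in (1) grow by at most a constant factor per step, so it suffices to output this control with $O(N+\log(1/\tau))$ digits. ∎

## V. The benchmark spacecraft

The spacecraft of [2] is a vehicle in the sense of §II. Its data and the constants of our proof are as follows.

| Quantity | Value |
|---|---|
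| $(J_1,J_2,J_3)$ | $(800,1200,1000)$ kg m² |
| $h$ | $0.1$ s |
| $u_{\rm bnd}$ | $20$ N m |
| $\Pi_{\rm bnd}$ | $60$ N m s |
| $(a,b,c)$ | $(1/4,\ 1/6,\ -2/5)$ |
| $(\nu^2,r,\kappa)$ | $(1/24,\ 11/30,\ 17/120)$ |

In [2] the matrix $J_d$ is printed without the factor $\frac12$. That convention amounts to replacing $J$ by $J+\operatorname{tr}(J)I$, which is again a vehicle, so Theorem 1 applies under either reading.

Theorem 1 is a worst-case statement, and we have not optimized its large exponents. It does not show that the particular low-pass, rest-to-rest manoeuvre computed in [2] is difficult. We do not know whether hardness persists for rest-to-rest manoeuvres of a fixed vehicle, or when its three actuators share one forbidden set.
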